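# Event-Triggered LPV Formation Control under Isotropic Position Noise: Message Counts at Fast Sampling and Biased Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the messages sent by the event-triggered formation controller of Gebhardt, Saadabadi and Werner as its sampling time $h$ tends to zero. The network consists of $N$ linear parameter-varying (LPV) agents with $n$-dimensional outputs on a fixed, connected, undirected graph. The outputs are driven directly by independent isotropic Gaussian noise, the initial state is nondegenerate Gaussian, and the trigger level obeys a bound implied by the synthesis condition. On a fixed horizon, zero-order hold, open-loop and closed-loop estimation all send $\Theta(h^{-1/2})$ messages on average for $n=1$, $\Theta(\log(1/h))$ for $n=2$, and $O(1)$ for $n\ge3$. In the plane the count is nevertheless bounded in probability. If estimators may use all past messages, heard directly or relayed, one with a bounded mean count exists if and only if $(N-1)n\ge3$. It is deliberately biased, and it leaves the controller and the trigger condition unchanged.

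## I. Introduction

Event-triggered control is meant to separate the communication load from the sampling rate of a digital controller. In [1] a formation of LPV agents is controlled with a purely relative trigger: an agent transmits when its estimation error exceeds a fixed fraction of its estimated formation error. The design admits any estimator, and three are compared by counting events in a simulation. The threshold vanishes at the desired formation, however, and only the sampling time keeps events apart. This raises two questions. Does the number of messages under persistent noise stay bounded when the controller samples faster? Can the estimator change the answer?

The exclusion of Zeno behavior in networks is surveyed in [2]. In [3] it is achieved for noise-free consensus by an additional rebroadcast rule. In [4] it is shown that arbitrarily small disturbances can destroy the minimum inter-event time of a relative trigger. In [5] such a time is restored under bounded measurement noise by adding a constant to the threshold, which yields practical stability. In [6] absolute, relative and mixed triggers for stochastic linear systems are compared by the probability of a positive minimum inter-event time. In [7] consensus of Brownian agents is analyzed for a constant threshold.

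No earlier work appears to give the order of the message count for a distributed, purely relative trigger under noise, or to bound it through the estimator alone.

The contribution of this paper is an answer to both questions for isotropic Gaussian noise that acts directly on the outputs. First, the order of the expected count is determined for a class containing the three estimators of [1]. It depends only on the output dimension, and the plane is critical. Second, a biased estimator with access to all messages is constructed. Its mean count is bounded whenever that of any estimator is. Homogeneous scheduling is not needed.

For one agent with silent neighbors and no drift, the transmitted values essentially perform Muller's walk on spheres [8], whose steps are counted with potential functions in [9]. The exponents come from the classical recurrence properties of Brownian motion. The difficulty in a network is that each threshold jumps whenever a neighbor transmits, at times that depend on the other thresholds. The proof uses a symmetry of stopping times, as does [7], and controls its failure under feedback by relative entropy.

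Section II fixes the notation and Section III formulates the problem. Section IV states the results, Section V applies them to unicycles, and Section VI concludes. The proofs are in the appendix.

## II. Preliminaries and Notation

The Euclidean norm is $|\cdot|$. The graph is unweighted, undirected and connected, with $N\ge2$ nodes and degrees $d_i$. Its Laplacian $\mathcal L$ acts blockwise on stacked vectors and has largest eigenvalue $\lambda_N\ge d_i$.

Constants $c,C>0$ may depend on all problem data except $h$, which is taken sufficiently small. We write $f\lesssim g$ for $f\le Cg$. For $s\in(0,1]$, the notation $f\lessapprox s^\alpha$ means that $f\le C_{\alpha'}s^{\alpha'}$ for every $\alpha'<\alpha$.

Two facts on Brownian motion are used [10]. On a bounded interval, its Hölder constant of any order below $1/2$ has moments of all orders. In the plane, it almost surely avoids any given point other than its starting point.

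For the relative entropy $\mathrm{KL}$ we use the chain rule, Pinsker's inequality and the variational inequality [11]
$$
\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f. \tag{1}
$$

## III. Problem Formulation

### A. Agent Model

As in the example of [1], the agents are Euler discretizations with sampling time $h$:
$$
x^i_{k+1}=x^i_k+h\big(A(\theta^i_k)x^i_k+B_u(\theta^i_k)u^i_k\big)+\sqrt h\,B_ww^i_k,\qquad y^i_k=C_yx^i_k\in\mathbb R^n. \tag{2}
$$
The scheduling variable $\theta^i_k$ lies in a compact polytope, on which the matrices are affine. It may be any measurable function of $k$ and of the state history of agent $i$.

*Assumption 1:* The $w^i_k$ are independent standard Gaussian vectors, and $C_yB_w(C_yB_w)^\top=I_n$. The initial state $x_0$ is a nondegenerate Gaussian vector, independent of the noise.

Any positive multiple of $I_n$ reduces to this case by a change of units.

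### B. Event-Triggered Formation Control

For a constant reference $r$ and output estimates $\hat y$, let
$$
\eta=\mathcal L(r-y),\qquad \hat\eta=\mathcal L(r-\hat y),\qquad e=\hat y-y .
$$
The controller is that of [1], with the integrator state scaled by $h$:
$$
\zeta^i_{k+1}=\zeta^i_k+h\hat\eta^i_k,\qquad \zeta_0=0,\qquad u^i_k=F_x(\theta^i_k)x^i_k+F_\zeta(\theta^i_k)\zeta^i_k. \tag{3}
$$
The gains are bounded uniformly in $h$. With trigger level $\sigma=\rho^2>0$, the trigger condition is
$$
|e^i|\le\rho\,|\hat\eta^i|. \tag{4}
$$

At sample $k$ the estimates start at predicted values $\hat y^-_k$. All agents that violate (4) transmit, which sets their errors to zero. This changes the thresholds of their neighbors, so such *rounds* are repeated, without delay, until (4) holds everywhere. Each agent transmits at most once per sample. The final values are denoted by $\hat y_k,\hat\eta_k,e_k$. At $k=0$ all agents transmit.

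*Assumption 2:* $\rho\lambda_N<1$.

This holds for every design obtained from [1], since the positive definite matrix in its synthesis condition has the principal submatrix $\begin{bmatrix}I&-\lambda_NI\\-\lambda_NI&\sigma^{-1}I\end{bmatrix}$.

Put $\xi^i=\hat\eta^i+d_ie^i$. This vector is not changed by the messages of agent $i$. At the end of each sample, (4) gives
$$
|\eta-\hat\eta|\le\rho\lambda_N|\hat\eta|,\qquad |\xi^i-\hat\eta^i|\le\rho\lambda_N|\hat\eta^i|. \tag{5}
$$

### C. Estimation

A message contains the sender's output and any other function of the sender's own state history. An *estimator* is a measurable rule that computes $\hat y_k^-$ from the times, senders and contents of the messages before sample $k$.

Let $X_k=1+\max_{l\le k}|(x_l,\zeta_l)|$. An estimator is *regular* if, for every pattern of messages,
$$
|\hat y^-_{k+1}-\hat y_k|\lesssim hX_k. \tag{6}
$$

Zero-order hold (ZOH) is regular. The open-loop estimator (OLE) and, on a complete graph, the closed-loop estimator (CLE) of [1] output $C_y\hat x$. Their internal states take Euler steps with bounded matrices, and blocks of these states are reset to true values. The largest block norm $\hat X_k$ therefore satisfies
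$$
\hat X_{k+1}\le\max\{X_{k+1},(1+Ch)\hat X_k+Ch\}.
$$
Hence $\hat X_k\lesssim X_k$, and both are regular, provided the estimated scheduling variables are kept in the polytope.

### D. Problem Formulation

Fix $T>0$ and let $M$ be the number of messages sent at times $kh\in(0,T]$. The problem is to find the order of $\mathbb EM$ as $h\to0$, and to decide when some estimator keeps it bounded.

## IV. Message Counts and Estimator Synthesis

**Theorem 1.** *Under Assumptions 1 and 2, every regular estimator satisfies*
$$
\mathbb EM=\begin{cases}\Theta(h^{-1/2}),&n=1,\\ \Theta(\log(1/h)),&n=2,\\ O(1),&n\ge3.\end{cases}
$$
*For $n=2$, moreover, $\mathbb P(M>x)\lesssim1/\log x$ for all $x\ge2$.*

*Proof:* See appendix.

Intuitively, agent $i$ transmits at rate $|\hat\eta^i|^{-2}$, and $|z|^{-2}$ is integrable near $0\in\mathbb R^n$ only for $n\ge3$. One local formation error can be small, however, while the others are large. An agent with a large error has a generous threshold, and part of it can be spent on moving the estimated errors of its neighbors away from zero.

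The *biased estimator* does this. It runs any regular estimator on the messages, with prediction $\bar y^-_k$, and outputs $\hat y_k^-=\bar y_k^-+b$. Fix a unit vector $v\in\mathbb R^n$ and put $\varepsilon=\rho/(8N^2)$. At each sample, $b$ is computed as follows.

1. Set $p=\mathcal L(r-\bar y^-_k)$, $\mu=\max_j|p^j|$ and $b=0$.
2. By a fixed rule, order the agents as $j_1,\dots,j_N$ so that $|p^{j_1}|=\mu$ and each later agent has an earlier neighbor.
3. For $a=1,\dots,N$, set $b^{j_a}=\nu\varepsilon^a\mu v$, where $\nu\in\{1,\dots,N\}$ is the smallest value for which
$$
|(p-\mathcal Lb)^l|\ge\varepsilon^a\mu/2\quad\text{for all neighbors }l\text{ of }j_a. \tag{7}
$$

The candidates are spaced $\varepsilon^a\mu$ apart, so each of the at most $N-1$ neighbors excludes at most one. A valid $\nu$ therefore exists.

Like CLE, this estimator needs every message to reach every agent before the next sample. On a complete graph this is automatic. On other graphs it can be arranged by relaying, which multiplies the number of transmissions by at most $N$.

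**Theorem 2.** *Let Assumptions 1 and 2 hold, and let estimators use all past messages.*

*(a) If $(N-1)n\ge3$, the biased estimator satisfies $\mathbb EM=O(1)$.*

*(b) If $(N-1)n=2$, every estimator satisfies $\mathbb EM\gtrsim\log(1/h)$. If $(N-1)n=1$, every estimator satisfies $\mathbb EM\gtrsim h^{-1/2}$.*

*Proof:* See appendix.

The stability and $\ell_2$ analysis of [1] uses no property of the estimator other than (4). Its conclusions, under its own hypotheses, are thus unaffected by the bias.

## V. Application to a Non-Holonomic Vehicle

The example in [1] has three unicycles on a complete graph and $\sigma=10^{-3}$, so $\rho\lambda_N<0.1$. Take the planar position of the handle point as the output, and saturate the scheduling variable $v_t$ to its design interval. Let the initial state be nondegenerate Gaussian, and let isotropic noise, such as slip, act on the two position equations.

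By Theorem 1, ZOH, OLE and CLE all have $\mathbb EM=\Theta(\log(1/h))$. The choice among them affects only the constant. Since $(N-1)n=4$, adding the bias to any of them gives $\mathbb EM=O(1)$.

These statements are asymptotic, and no gain is claimed at a particular sampling time. They do not cover noise that enters only through force and torque, for which $C_yB_w=0$.

## VI. Conclusions

Under isotropic Gaussian position noise and with a regular estimator, the relative trigger keeps the mean communication load bounded at fast sampling exactly when $n\ge3$. Because estimators are interchangeable, a bias computed from all messages relaxes this condition to $(N-1)n\ge3$, and no estimator can relax it further. The constants have not been optimized and depend on the graph and the horizon.

## Appendix

### A. Basic Bounds

Write $y(t)$ for $y_k$ at $t=kh$, and similarly for other signals. Put $\omega^i_k=C_yB_ww^i_k$ and $W^i(kh)=\sqrt h\sum_{l<k}\omega^i_l$. The $W^i$ are independent sampled Brownian motions. Let $X$ be the last value of $X_k$ on the horizon.

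By (5), $|\hat\eta_k|\lesssim X_k$ for every estimator. Gronwall's inequality then shows that all moments of $X$ are bounded uniformly in $h$. If the estimator is regular, $\hat\eta$ and $e$ are $O(X)$ between rounds as well.

The *duration* $\Delta$ of a message is the time since its sender's previous message. Its *size* $R$ is the norm of the sender's error just before the reset. For the biased estimator, $R$ refers to the error of the underlying regular estimator.

For each $\delta\in(0,1/4)$ there is a random $V\ge X$, with all moments bounded uniformly in $h$, such that
$$
|y(t)-y(u)|\le V|t-u|^{1/2-\delta}. \tag{8}
$$
By (6), the error of a regular estimator at a message is, up to sign, an increment of $W^i$ between stopping times, plus $O(X\Delta)$. These increments are orthogonal in $L^2$. Hence
$$
R\lesssim V\Delta^{1/2-\delta},\qquad \mathbb E\sum_{\text{messages}}R^2\lesssim1. \tag{9}
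$$

### B. Small Thresholds Are Rare

For $s\in[\sqrt h,1]$, an *$s$-window* is a set of $\lceil s^2/h\rceil$ consecutive samples. A minimum over a window includes the values before and after every round.

**Lemma 1.** *Let either $\xi=\xi^i$ and $m=n$, with a regular estimator, or $\xi=\eta$ and $m=(N-1)n$, with any estimator. For every fixed $C_0$, uniformly over $s$-windows $I$,*
$$
\mathbb P\big(\min_I|\xi|\le C_0s\big)\lessapprox s^m .
$$

*Proof:* Consider the first case. For a set $S$ consisting of $i$ and some of its neighbors, put
$$
\eta^S=\hat\eta^i+\sum_{l\in S}\mathcal L_{il}e^l .
$$
This is $\hat\eta^i$ with the estimates of the agents in $S$ replaced by their true outputs.

Fix an integer $J\ge2$ and $\delta<1/(3J)$. We may assume that $s$ is small. We may also assume $V\le s^{-\delta}$, since the complement has probability $O(s^\alpha)$ for every $\alpha$. Let $t_*$ be the sampling time preceding $I$, and put
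$$
u_a=\max\big\{t_*-h\lceil s^{2a/J}/h\rceil,\,0\big\},\qquad a=1,\dots,J .
$$

Suppose that $|\xi^i|\le C_0s$ at some instant in $I$. Let $S_a$ consist of $i$ and the neighbors that transmit after the sample $u_a$ and before this instant. The elapsed time is at most $4s^{2a/J}$. At this instant, the estimate of a neighbor in $S_a$ equals, up to the drift (6), one of its true outputs since $u_a$. The estimates of the other neighbors have only drifted. Thus (8) gives
$$
|\eta^{S_a}(u_a)|\lesssim s^{a/J-3\delta}. \tag{10}
$$
The sets $S_a$ decrease with $a$, so $S_a\ne S_{a+1}$ for at most $d_i$ indices.

Let $a_0$ be the number of indices with $u_a=0$. If $a_0\ge1$, then (10) gives $|\eta^i_0|\lesssim s^{a_0/J-3\delta}$, which has probability $O(s^{n(a_0/J-3\delta)})$.

For $a_0<a<J$, let $E_a$ be the event that some $S$ satisfies
$$
\Big|\eta^S(u_a)-\sum_{l\in S}\mathcal L_{il}\big(W^l(u_{a+1})-W^l(u_a)\big)\Big|\le Cs^{(a+1)/J-3\delta}.
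$$
If $S_a=S_{a+1}$, then $E_a$ occurs. Indeed, for $S=S_a$ the vector on the left differs from $\eta^{S_{a+1}}(u_{a+1})$ by a drift $O(s^{2a/J-\delta})$, and $2a\ge a+1$.

For each fixed $S$, the sum is Gaussian, is independent of the history up to $u_a$, and has covariance at least $\frac12s^{2a/J}I_n$. The conditional probability of $E_a$ is therefore $O(s^{n(1/J-3\delta)})$.

Take a union over the sets of at most $d_i$ exceptional indices and condition successively. The probability in the lemma is then
$$
O\big(s^{\,n(1-(d_i+1)/J-3J\delta)}\big).
$$
Choose $J$ large and then $\delta$ small.

In the second case, use $\eta$ in place of every $\eta^S$. There are no exceptional indices. Both $\eta_0$ and the increments of $\mathcal LW$ are nondegenerate Gaussian vectors in the $m$-dimensional range of $\mathcal L$, so the same estimates hold with $m$ in place of $n$. ∎

**Lemma 2.** *In either case of Lemma 1, consider a collection of messages whose sizes obey (9) and which satisfy $|\xi|\lesssim R$ when they are sent. For $s\in[\sqrt h,1]$, the expected number of them with $R\in[s,2s)$ is $\lessapprox s^{m-2}$. If $m\ge3$, their expected total number is $O(1)$.*

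*Proof:* Cover the horizon by $O(s^{-2})$ $s$-windows. By (9), a message with $R\ge s$ has $\Delta\gtrsim(s/V)^{2/(1-2\delta)}$. A window therefore contains $O(V^4s^{-8\delta})$ such messages. It contains none from the collection with $R<2s$ unless $\min|\xi|\lesssim s$ there. Lemma 1 and Hölder's inequality give the first claim.

A $\sqrt h$-window is a single sample. By Lemma 1, the expected number with $R<\sqrt h$ is thus $\lessapprox h^{m/2-1}$. By (9), the expected number with $R\ge1$ is $O(1)$. For $m\ge3$, summing over dyadic $s$ completes the proof. ∎

*Proof of Theorem 1 for $n\ge3$:* When agent $i$ transmits, $|\hat\eta^i|<R/\rho$, so $|\xi^i|\le(d_i+1/\rho)R$. Apply Lemma 2 to each agent. ∎

*Proof of Theorem 2(a):* Stage $a$ of the construction changes each block of $p-\mathcal Lb$ by at most $N^2\varepsilon^a\mu$. For $a\ge0$, the stages after $a$ together change it by at most $\varepsilon^a\mu/4$. Use $|p^{j_1}|=\mu$ for $j_1$, and (7) at an earlier neighbor for every other agent. Before the first round this gives
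$$
|\hat\eta^{j_a}|\ge\varepsilon^{a-1}\mu/4,\qquad |b^{j_a}|\le\rho\,\varepsilon^{a-1}\mu/8 .
$$

Let $\bar e=\bar y^-_k-y_k$, so that $e=\bar e+b$. An agent that transmits in the first round has $|\bar e^j|>\rho\varepsilon^{N-1}\mu/8$. Every other agent has $|\bar e^j|\lesssim\mu$.

In each sample with a message, select the first-round message of largest size $R$. Then $\mu+|\bar e|\lesssim R$, and hence $|\eta|=|p+\mathcal L\bar e|\lesssim R$. Lemma 2 with $m=(N-1)n$ bounds the expected number of selected messages. Each sample has at most $N$ messages. ∎

### C. Messages Have Nearly Uniform Directions

Let the estimator be regular, and fix an agent $j$ with message times $0=t_0<t_1<\cdots$. Put
$$
g_k=(e^{j,-}_{k+1}-e^j_k)/\sqrt h=\sqrt h\,\beta_k-\omega^j_k,\qquad |\beta_k|\lesssim X_k,
$$
where $e^{j,-}$ is the error before the first round and $\beta_k$ is determined at sample $k$.

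Let $\mathcal B$ consist of $x_0$ and all noise components orthogonal to $\omega^j$. Given $\mathcal B$, the trajectory is a causal function of $g$.

Let $U_a$ be the unit vector along the error that the $a$-th message resets. Let $\mathcal H_a$ be generated by $\mathcal B$, the increments $g$ before $t_{a-1}$, the time $t_a$, and the norms $|e^{j,-}|$ on $(t_{a-1},t_a]$.

Agent $j$ influences the estimates and the other agents only through its messages, and its test (4) sees only the norm of its error. Thus $\mathcal H_a$ determines all estimates before this message, and all other messages up to and including its round. Define
$$
\kappa_a=\mathrm{KL}\big(\mathbb P(U_a\in\cdot\mid\mathcal H_a)\,\big\|\,\text{uniform}\big).
$$
For $n=1$ the unit sphere is $\{\pm1\}$. If there is no $a$-th message, $U_a$ is a dummy constant and $\kappa_a=0$.

**Lemma 3.** *We have $\mathbb E\sum_a\kappa_a\lesssim1$. If $n=2$, also $\mathbb E\sum_a\sqrt{\kappa_a}\lesssim1$.*

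*Proof:* Let $\tau$ be a positive multiple of $h$. Define a law $Q_\tau$ by setting the conditional mean of $g_k$ to zero whenever the latest message of $j$ is less than $\tau$ old. Let $Y_\tau$ be $h$ times the number of these steps. The entropy formula for Gaussian shifts gives
$$
\mathrm{KL}(\mathbb P\|Q_\tau)\lesssim\mathbb E[X^2Y_\tau].
$$

Apply one orthogonal matrix to all increments $g$ between $t_{a-1}$ and $t_a$. By induction over samples and rounds, the data of $\mathcal H_a$ are unchanged, while $U_a$ is transformed by this matrix. On $\{\Delta_a\le\tau\}$ the map preserves the $Q_\tau$-law of the path up to $t_a$. On this event, $U_a$ is therefore uniform given $\mathcal H_a$ under $Q_\tau$.

Since $\mathcal H_{a+1}$ contains $\mathcal H_a$ and determines $U_a$, the chain rule yields
$$
\mathbb E\sum_{a:\,\Delta_a\le\tau}\kappa_a\lesssim\mathbb E[X^2Y_\tau]. \tag{11}
$$
As $Y_\tau\le T$, the choice $\tau\ge T$ proves the first claim.

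Now let $n=2$ and $\tau\le1$, and partition the horizon into $\sqrt\tau$-windows. By Lemma 1, the expected number of windows containing a message of $j$ with $R<\sqrt\tau$ is $\lessapprox\tau^0$. By Lemma 2 and (9), the same bound holds for the expected number of its messages with $R\ge\sqrt\tau$.

Each window with a message contributes at most $2\tau$ to $Y_\tau$, and the initial message at most $\tau$. Hence $\mathbb EY_\tau\lessapprox\tau$. The moment bounds on $X$ and $Y_\tau\le T$ then give $\mathbb E[X^2Y_\tau]\lessapprox\tau$.

At most $2Y_\tau/\tau$ messages have duration in $(\tau/2,\tau]$. By (11) and the Cauchy–Schwarz inequality,
$$
\mathbb E\sum_{a:\,\tau/2<\Delta_a\le\tau}\sqrt{\kappa_a}\lessapprox\tau^{1/2}.
$$
Sum over $\tau=h,2h,4h,\ldots\le1$. At most $2T$ messages remain, and the first claim covers them. ∎

### D. Upper Bounds for $n\le2$

Put $\ell=h^{-1/2}$ for $n=1$ and $\ell=\log(1/h)$ for $n=2$. Fix an agent $i$, with message count $M_i$, and follow $z=\hat\eta^i$.

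A prediction changes $z$ by $O(hX)$. A message of $i$ or of a neighbor $j$ adds $\mathcal L_{ij}RU$, a jump of length $R'=|\mathcal L_{ij}|R$. Within each round we list the jumps in a fixed order, with that of $i$ first. Then $R'$ and all values of $z$ before a jump are measurable with respect to the field $\mathcal H$ of that message.

Let $\Phi$ be the radial function with $\Phi(0)=0$ and $\nabla^2\Phi=(|z|^2+h)^{-1}$. Its radial derivative is
$$
\Phi'(s)=\frac{\arctan(s/\sqrt h)}{\sqrt h}\quad(n=1),\qquad \Phi'(s)=\frac{\log(1+s^2/h)}{2s}\quad(n=2).
$$
For a jump from $z$, let $\bar\Phi$ be the mean of $\Phi$ over the sphere of radius $R'$ about $z$. Put
$$
G=\bar\Phi-\Phi(z),\qquad D=\bar\Phi-\mathbb E[\Phi(z+\mathcal L_{ij}RU)\mid\mathcal H].
$$
Let $\Pi$ be the total change of $\Phi(z)$ in the prediction steps. Telescoping gives
$$
\mathbb E\sum G=\mathbb E[\Phi(z_{\rm end})-\Phi(z_0)]-\mathbb E\Pi+\mathbb E\sum D. \tag{12}
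$$

*Step 1: the left side dominates the count.* The derivative of a spherical mean with respect to its radius $t$ is $t/n$ times the mean of $\nabla^2\Phi$ over the ball. Hence
$$
G\ge\frac{R'^2}{2n\big((|z|+R')^2+h\big)}\ge0 .
$$
A message of $i$ has $|z|<R/\rho$, so $G\ge c$ if also $R\ge\sqrt h$.

Now condition on the history up to sample $k$ and on the other agents' next noise values. Agent $i$ transmits at $k+1$ exactly when $|e^{i,-}_{k+1}|>R_0$. Here $R_0$ is the smallest threshold it would meet in that sample if it stayed silent, which is fixed by the conditioning.

The error is Gaussian with covariance $hI_n$, so its norm is at least $\sqrt h$ with probability at least $c$. Whether $R_0\ge\sqrt h$ or not, the probability of a message is thus at most $1/c$ times that of a message with $R\ge\sqrt h$. Therefore $\mathbb EM_i\lesssim\mathbb E\sum G$.

*Step 2: the case $n=1$.* The function $\Phi$ has Lipschitz constant $O(\ell)$, so the first two terms on the right of (12) are $O(\ell)$. Pinsker's inequality gives $D\lesssim\ell R\sqrt\kappa$. By (9), Lemma 3 and Cauchy–Schwarz, $\mathbb E\sum D\lesssim\ell$.

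*Step 3: the case $n=2$.* Here $\Phi'(s)\lesssim1+\ell/(s+\sqrt h)$, and the Hessian has norm at most $1/h$. Since $z_0$ is nondegenerate Gaussian, the first term on the right of (12) is at most
$$
C\,\mathbb E\big[|z_{\rm end}|+\ell\log^+(|z_{\rm end}|/|z_0|)\big]\lesssim\ell .
$$
Lemma 1 and (5) give $\mathbb E(|\hat\eta^i_k|+\sqrt h)^{-3/2}\lesssim1$. By Taylor's formula and Hölder's inequality,
$$
\mathbb E|\Pi|\lesssim\sum_kh\,\mathbb E\Big[X^2+\frac{\ell X}{|\hat\eta^i_k|+\sqrt h}\Big]\lesssim\ell .
$$

It remains to bound $D$. A jump at angle $\alpha$ to $z$ ends at a point of norm at least $(|z|+R')|\cos(\alpha/2)|$. Let $\varphi(U)$ be the value of $\Phi$ at radius $|z|+R'$ minus its value at that point. Then
$$
0\le\varphi\le\Lambda\log\frac1{|\cos(\alpha/2)|},\qquad \Lambda=\tfrac12\log\Big(1+\frac{(|z|+R')^2}h\Big).
$$
Under the uniform law, $e^{\varphi/(2\Lambda)}$ thus has mean at most an absolute constant. So the centered variable $\varphi/\Lambda$ has logarithmic moment generating function at most $Ct^2$ for $0<t\le1/4$.

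Inequality (1) gives $D\le\Lambda(\kappa/t+Ct)$. Optimizing over $t$,
$$
D\lesssim\Lambda(\sqrt\kappa+\kappa). \tag{13}
$$
For jumps with $|z|+R'\le1/h$ we have $\Lambda\lesssim\ell$, and by Lemma 3 they contribute $O(\ell)$. Any other jump requires $X\gtrsim1/h$ and has $D\le\bar\Phi\lesssim X^2/h$. There are $O(1/h)$ jumps, so the moment bounds on $X$ make their contribution $O(1)$.

This proves $\mathbb EM\lesssim\ell$ for $n=1,2$.

*Step 4: the tail bound for $n=2$.* Replace $\Phi$ by the subharmonic function $\Psi=\log(|z|^2+h)$, and stop when first $|z|\le s$ or at the horizon. The event that a given jump precedes the stop belongs to its field $\mathcal H$.

Now $G\ge0$, and (13) holds with $\Lambda=2$. The gradient of $\Psi$ is $O(1/(|z|+\sqrt h))$ and its Hessian is $O(1/h)$, so the predictions contribute $O(1)$. Hence $\mathbb E\Psi(z_{\rm stop})\ge-C$. Since also $\mathbb E\Psi^+(z_{\rm stop})\le C$,
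$$
\mathbb P(\min|z|\le s)\,\log\frac1{s^2+h}\lesssim1 .
$$
If $\min|z|>s$, every message of $i$ has $R>\rho s$, so $M_i\le\sum R^2/(\rho s)^2$. As $M_i\le T/h$, we may assume $h\le T/x$. Taking $s=x^{-1/4}$ and using (9) gives $\mathbb P(M_i>x)\lesssim1/\log x$ for large $x$. A union bound over the agents finishes the proof. ∎

### E. Lower Bounds

The following lemma proves Theorem 2(b). It also proves the lower bounds of Theorem 1, through case A for $N\ge3$ and case B for $N=2$.

**Lemma 4.** *Consider either of the following cases.*

- *Case A: $N\ge3$, the estimator is regular, and $m=n$.*
- *Case B: the estimator is arbitrary, and $m=(N-1)n$.*

*Then $\mathbb EM\gtrsim h^{-1/2}$ if $m=1$, and $\mathbb EM\gtrsim\log(1/h)$ if $m=2$.*

*Proof:* In case A put $\xi=\xi^1$, $z=\hat\eta^1$ and $\gamma_k=\omega^1_k$. In case B put $\xi=\eta$ and $z=\hat\eta$, and let $\gamma_k$ be the projection of $\omega_k$ onto the range of $\mathcal L$, all in orthonormal coordinates of that range. Let $\xi_k$ denote the value before the first round. By (5), at the end of every sample,
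$$
\langle\xi,z\rangle\ge0,\qquad\text{and}\qquad z=0\ \Rightarrow\ \xi=0 . \tag{14}
$$

*Step 1: localization.* Let $\delta>0$ be small and independent of $h$, with $4h\le\delta^2\le T$. Condition on $x_0$ and on all noise orthogonal to $\gamma$, and require the following:

- $|x_0|\le K$ and $|\xi_0|\le\delta/2$;
- in case A, $|\eta^l_0|\ge1$ for all $l\ne1$;
- the partial sums of the orthogonal noise, scaled by $\sqrt h$, have norm at most $\delta$ up to time $\delta^2$.

For a suitable $K$ independent of $\delta$, this has probability bounded below uniformly in $h$. The second requirement is compatible with $\sum_l\eta^l_0=0$ because $N\ge3$. It suffices to bound the conditional mean of $M$.

Let $k_*$ be the first $k$ with $|\xi_k|>\delta$ or $(k+1)h>\delta^2$. We claim that, for $k<k_*$, we have $X_k\le K+2$, and in case A only agent 1 has transmitted since time zero. The claim at $k$ implies
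$$
\xi_{k+1}=\xi_k+h\beta_k+\sqrt h\,\Gamma\gamma_k,\qquad|\beta_k|\le B, \tag{15}
$$
where $\beta_k$ is adapted, $\Gamma$ is invertible, and $B$ and $\Gamma$ do not depend on $\delta$.

Suppose the claim holds before $k<k_*$. Summing (15) shows that $\sqrt h\sum_{l<k}\gamma_l=O(\delta)$. Thus $(x_k,\zeta_k)$ is within $O(\delta)$ of its initial value, which gives the bound on $X_k$.

In case A, (4) and (5) also give $|e^1_{k-1}|\lesssim|\xi_{k-1}|\le\delta$. By (6), in every round of sample $k$ we have $e^l=O(\delta)$ and $\hat\eta^l=\eta^l_0+O(\delta)$ for $l\ne1$. For small $\delta$ these agents stay silent, and the claim follows.

*Step 2: a density bound.* Let $\delta^2/2\le kh\le3\delta^2/4$. We show that, on $\{k<k_*\}$, the vector $\xi_k$ has density at least $c$ on the ball of radius $\delta/2$.

Continue (15) from $k_*$ on with $\beta=0$, and let $Q$ be the law of the walk without drift. Under $Q$, the density of $\xi_k$ is bounded below on this ball. Given $\xi_k=q$ with $|q|\le\delta/2$, the walk is a sampled Brownian bridge. It stays in the ball of radius $\delta$ with probability at least some $c_1>0$.

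The $l$-th bridge increment has conditional mean $(q-\xi_l)/(k-l)$ and conditional covariance at most $h\Gamma\Gamma^\top$. Since $\mathbb E|q-\xi_l|\lesssim\sqrt{(k-l)h}$, the expected norms of these means have a bounded sum. Hence
$$
\log\frac{d\mathbb P}{dQ}=\sum_{l<k}\big\langle\Gamma^{-1}\beta_l,\Gamma^{-1}(\xi_{l+1}-\xi_l)\big\rangle-\frac h2\sum_{l<k}|\Gamma^{-1}\beta_l|^2
$$
is bounded in $L^1$ under the bridge law. By Markov's inequality, with probability at least $c_1/2$ the bridge stays in the ball and $d\mathbb P/dQ\ge c$. This proves the density bound.

*Step 3: forcing a message.* At a stopping time $k<k_*$, put $s=|\xi_k|$ and $\nu=\max\{1,\lceil s^2/h\rceil\}$. If nobody transmits in the next $\nu$ samples, $z_{k+\nu}$ takes a value that is already determined at $k$. Choose a unit vector $v$ of which this value is a nonnegative multiple.

Let $\xi'$ be the walk (15) started at $\xi_k$ without drift. Since $s\le\sqrt{\nu h}$, the event
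$$
\langle\xi'_{k+\nu},v\rangle\le-\sqrt{\nu h} \tag{16}
$$
has conditional probability at least some $c_0>0$ that depends only on $\Gamma$. The accumulated drift is at most $B\nu h$, which is less than $\sqrt{\nu h}$ for small $\delta$. On the event (16), property (14) therefore forces a message within these $\nu$ samples, unless $k_*\le k+\nu$.

*Step 4: the case $m=1$.* Apply Step 3 whenever $|\xi_k|\le\sqrt h$, so that $\nu=1$. With Step 2,
$$
1+\mathbb EM\ge c_0\sum_k\mathbb P\big(|\xi_k|\le\sqrt h,\ k<k_*\big)\gtrsim h^{-1/2}.
$$

*Step 5: the case $m=2$.* If $s>\sqrt h$, then $\nu h\le2s^2$. Planar Brownian motion avoids points. By scaling, there is thus an $\varepsilon_0\in(0,1/4)$, depending only on $\Gamma$, such that $|\xi'|\ge2\varepsilon_0s$ during all $\nu$ steps with probability at least $1-c_0/2$. Take $\delta$ so small that $2B\delta\le\varepsilon_0$. The accumulated drift is then at most $\varepsilon_0s$.

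Divide the time before $k_*$ into consecutive blocks. A block starting at $k$ ends at the first $k'>k$ at which a message is sent, or $k'=k_*$, or $k'=k+\nu$, or $|\xi_{k'}|<\varepsilon_0s$.

By Step 3 and the preceding paragraph, each block ends with a message or at $k_*$ with conditional probability at least $c_0/2$. For $\nu=1$, Step 3 alone suffices. The expected number of blocks is therefore at most $2(1+\mathbb EM)/c_0$.

Within a block,
$$
\sum_{k\le l<k'}\frac h{|\xi_l|^2+h}\le\frac{s^2+h}{\varepsilon_0^2s^2+h}\le\varepsilon_0^{-2}.
$$
Summing over the blocks and using Step 2,
$$
1+\mathbb EM\gtrsim\mathbb E\sum_{l<k_*}\frac h{|\xi_l|^2+h}\gtrsim\int_{|q|\le\delta/2}\frac{dq}{|q|^2+h}\gtrsim\log\frac1h .\qquad∎
$$
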